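# Planar Residual Estimation for Minimax-Optimal Offline Q-Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline hyperparameter tuning ends with a choice among fitted Q-functions. Miyaguchi (2026) bounded the error of this choice by the sizes and approximation errors of auxiliary models, and asked for lower bounds. We propose the **Planar Residual Estimator (PRE)** and find the best bound that can be written in these quantities. For one model, it replaces the minimum of two approximation errors by their product. For a sequence of models, it improves the exponent of the sample size. The leading constant is one, and no uniform norm of the models appears. A lower bound matches the result for arbitrary approximation errors, apart from an additive union-bound term. For linear models, a closed-form variant also attains leading constant one.

## 1 INTRODUCTION

Offline reinforcement learning (RL) assesses policies from logged transitions. Value-based methods do so by fitting a Q-function, and different hyperparameters give different fits. One of them must then be chosen from held-out data. This task is called Q-selection.

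Miyaguchi (2026) introduced a probably approximately correct (PAC) criterion for Q-selection and met it with the Duality-based Residual Estimator (DRE). DRE uses auxiliary models $\mathcal F_\xi$, each described by three numbers. The realizability error $a_\xi$ measures how well the model approximates the importance weight. The completeness error $b_\xi$ does the same for the Bellman residuals. The stochastic error is $t_\xi=\sqrt{\ln|\mathcal F_\xi|/m}$, where $m$ is the sample size. Apart from scale and confidence terms, the main theorem of that paper bounds the additive error by

$$\min_\xi\big\{\min(a_\xi,b_\xi)+\|\mathcal F_\xi\|_\infty t_\xi\big\}.\tag{1}$$

However, Eq. (1) uses only one model and only one of its two approximation errors. It was left open whether this is the best possible.

We show that it is not. The optimal error is the area under the realizability curve, cut off at a point determined by completeness:

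$$\int_0^\tau\min\{a_\xi:t_\xi\le t\}\,\mathrm dt,\qquad \tau=\min_\xi(b_\xi+t_\xi).\tag{2}$$

Specifically,

1. PRE attains Eq. (2) with leading constant one, without knowing $a_\xi$ or $b_\xi$ (Theorem 6.1), and
2. no method improves its order, whatever leading constant is allowed (Theorem 6.2).

The main tool is an elementary inequality (Lemma B.2). If the projection of a vector $\Delta$ onto a subspace $V$ has norm at most $c$, and $\|\Delta\|^2\le c^2+s^2$, then every unit vector $u$ satisfies

$$|\langle\Delta,u\rangle|\le c+s\operatorname{dist}(u,V).\tag{3}$$

Since $c$ has coefficient one, Eq. (3) can be iterated across models with no loss in the leading constant.

Section 2 discusses earlier work, and Sections 3 and 4 set up the problem. Section 5 defines PRE, Section 6 states the results, and Section 7 concludes. Full proofs are in the appendix.

## 2 PREVIOUS WORK

Bellman residuals have long been estimated by auxiliary regression (Antos et al., 2008; Farahmand and Szepesvári, 2011; Zitovsky et al., 2023). PRE belongs to this family. Its score is a maximum of penalized regression gains, a form due to Laurent and Massart (2000), with code-length penalties in the style of Barron and Cover (1991). Our iteration of Eq. (3) is a form of chaining (Dudley, 1967).

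Tournament methods build their tests from the candidates themselves (Zhang and Jiang, 2021; Liu et al., 2025). Recently, van der Laan, Syrgkanis and Kallus (2026) proved oracle inequalities for such methods under a coercivity condition or with fitted importance weights. Their benchmark is the distance to the true Q-function, whereas ours is the Bellman residual.

Products of errors are familiar from doubly robust estimation (Robins et al., 2008; Balakrishnan et al., 2023). In off-policy evaluation, Uehara et al. (2021) study bounded classes with entropy exponent $p$. They obtain $m^{-\min\{1/2,1/p\}}$ when both the Q-function and the weight are realizable, and $m^{-\min\{1/2,2/(2+p)\}}$ when two completeness conditions hold as well. Weight realizability alone also permits evaluation (van der Laan and Kallus, 2026). These results concern estimation rather than competition with the best of a given list.

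The closest result is Theorem 6.1 of Miyaguchi (2026). We use its formulation and its strategy of bounding a score from both sides. Table 1 compares the guarantees.

**Table 1: Order of the Additive Error at Leading Constant One**

| Models | DRE guarantee | PRE guarantee |
|---|---|---|
| One finite model | $\min(a,b)+\lVert\mathcal F\rVert_\infty t$ | $ab+t$ (optimal) |
| Sizes $N$, both errors $(\ln N)^{-1/4}$ | $m^{-1/6}$ | $m^{-1/3}$ (optimal) |
| Covers of a complete class, $p<2$ | $m^{-1/(2+p)}$ | $m^{-1/2}$ |
| Covers of a complete class, $p>2$ | $m^{-1/(2+p)}$ | $m^{-2/(2+p)}$ (optimal) |

## 3 PRELIMINARIES

### 3.1 Definitions

**Basic Notation.** In bounds, $c$ and $C$ denote positive universal constants unless stated otherwise. The Euclidean norm is $|\cdot|$, and $\operatorname{clip}$ truncates each coordinate to $[-1,1]$. We write $\operatorname{star}(\mathcal G)=\{\lambda g:\lambda\in[0,1],g\in\mathcal G\}$.

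**Markov Decision Process (MDP).** Rewards lie in $[-1,1]$. The discount factor $\gamma<1$, the initial distribution $p_1$ and the target policy $\pi$ are known. The policy has value $J^\pi$, Q-function $q^\pi$ and Bellman operator $\mathcal B^\pi$. Its discounted occupancy measure $\mu^\pi$ has total mass $1/(1-\gamma)$.

**Offline Dataset.** We observe $m\ge2$ independent transitions $(x_i,r_i,s_i')$, where the state-action pair $x_i$ has law $\mu_{\mathrm b}$. Norms and inner products of functions refer to $\mu_{\mathrm b}$. For nonzero $f$, let $\bar f=f/\|f\|_2$. The importance weight is $w^\pi=\mathrm d\mu^\pi/\mathrm d\mu_{\mathrm b}$.

**Bellman Residual.** Let $R^\pi(q)=\|q-\mathcal B^\pi q\|_2$ and $\mathscr J_Q(q)=\mathbb E_{s\sim p_1,a\sim\pi(s)}[q(s,a)]$. For bounded $q$, telescoping gives the standard identity (Miyaguchi, 2026, Lemma C.1)

$$\mathscr J_Q(q)-J^\pi=\int(q-\mathcal B^\pi q)\,\mathrm d\mu^\pi.\tag{4}$$

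### 3.2 Assumptions

The candidates form a finite set $\widehat{\mathcal Q}$, indexed by $\Lambda$ and fixed independently of the data. We keep the assumptions used for DRE.

**Assumption 3.1.** *The weight $w^\pi$ exists and belongs to $L^2(\mu_{\mathrm b})$.*

**Assumption 3.2.** *Every candidate is bounded by a known constant $C_Q\ge1$.*

Put $L=1+2C_Q$ and

$$\Delta_q=\frac{q-\mathcal B^\pi q}{L},\qquad y_i=\frac{q(x_i)-r_i-\gamma\,\mathbb E_{a\sim\pi(s_i')}[q(s_i',a)]}{L}.$$

Then $|y_i|\le1$ and $\mathbb E[y_i\mid x_i]=\Delta_q(x_i)$.

## 4 PROBLEM FORMULATION

A selector returns $\widehat q\in\widehat{\mathcal Q}$ and reports $\widehat J=\mathscr J_Q(\widehat q)$. Let $R_*=\min_{q\in\widehat{\mathcal Q}}R^\pi(q)$.

**Definition 4.1** (PAC Q-selection; Miyaguchi, 2026)**.** *A selector is $(\kappa,\epsilon,\delta)$-PAC if, with probability at least $1-\delta$,*

$$|\widehat J-J^\pi|\le\|w^\pi\|_2(\kappa R_*+\epsilon).$$

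The three directions left open by that paper lead to the following questions.

**Question 4.1.** *What is the smallest $\epsilon$ permitted by the sizes and approximation errors of the models?*

**Question 4.2.** *What does $\kappa=1$ cost, in computation and in accuracy?*

**Question 4.3.** *What can be guaranteed without Assumption 3.1?*

## 5 METHOD

We select $\widehat q\in\arg\min_q\widehat R(q)$, where $\widehat R(q)^2$ measures how much of $y=(y_1,\dots,y_m)$ can be explained by two model elements together. The elements may come from different models. This is what lets a small model discount the complexity of a large one.

### 5.1 Implementation for General Models

Let $\mathcal F_\xi\subset L^2(\mu_{\mathrm b})$, $\xi\in\Xi$, be finitely many nonempty sets with $|\mathcal F_\xi|\le N_\xi<\infty$. Infinite classes enter through their covers. Add the null model $\mathcal F_0=\{0\}$ with $N_0=1$, and put $\Xi_0=\Xi\cup\{0\}$. Define

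$$t_\xi=\sqrt{\frac{\ln N_\xi}{m}},\qquad W=\sum_{\xi\in\Xi_0}\frac1{N_\xi},\qquad \ell=\ln\frac{40|\Lambda|W^2}{\delta},\qquad \eta=\sqrt{\frac\ell m},$$

and $\delta'=\delta/(4|\Lambda|)$. Note that $W\le1+|\Xi|$.

For functions $f,f'$, let $U_{f,f'}\in\mathbb R^{m\times2}$ have orthonormal columns whose span contains $(f(x_i))_i$ and $(f'(x_i))_i$. We obtain it by Gram–Schmidt, completing with standard basis vectors if necessary. The gain of $g\in\mathbb R^m$ is $G(g)=|y|^2-|y-g|^2$. PRE is given by

$$m\widehat R(q)^2=\max\Big\{G\big(\operatorname{clip}(U_{f,f'}z)\big)-4\ln\big(N_\xi N_{\xi'}(1+|z|^2)\big)\Big\}.\tag{5}$$

The maximum runs over $\xi,\xi'\in\Xi_0$, $f\in\mathcal F_\xi$, $f'\in\mathcal F_{\xi'}$ and $z\in\mathbb Z^2$ with $|z|\le2+\sqrt{m/\delta'}$. The null model makes it nonnegative.

**Algorithm 1** Planar Residual Estimator

```
procedure PRE(q)
    compute y from q and the held-out data
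    for each pair (f, f') of model elements do
        orthonormalize (f, f') on the sample
        maximize the penalized gain in Eq. (5) over z
    return sqrt(largest penalized gain / m)
```

The running time is polynomial in $m$, $1/\delta'$ and $\sum_\xi N_\xi$. For covers, it is therefore exponential in the entropy.

### 5.2 Implementation for Linear Models

Enumeration is unnecessary for linear function spaces $V_\xi$ of dimensions $d_\xi$, with $V_0=\{0\}$. Let $P_{\xi\xi'}$ project $\mathbb R^m$ onto the evaluation vectors of $V_\xi+V_{\xi'}$. Linear PRE is given by

$$m\widehat R(q)^2=\max_{\xi,\xi'\in\Xi_0}\big\{|P_{\xi\xi'}y|^2-2(d_\xi+d_{\xi'})\big\}.\tag{6}$$

It requires one least-squares fit per pair of models.

## 6 RESULTS

Let $d(u,\mathcal F)=\min_{f\in\mathcal F,\lambda\in\mathbb R}\|u-\lambda f\|_2$.

**Definition 6.1** (profile)**.** *A profile is a list $(N_\xi,a_\xi,b_\xi)_{\xi\in\Xi}$ with $a_\xi,b_\xi\in[0,1]$. A problem conforms to it if, for every $\xi$,*

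$$|\mathcal F_\xi|\le N_\xi,\qquad d(\bar w^\pi,\mathcal F_\xi)\le a_\xi,\qquad \max_{q\in\widehat{\mathcal Q}}d(\Delta_q,\mathcal F_\xi)\le b_\xi.$$

**Definition 6.2** (integrated error)**.** *With $a_0=b_0=1$ and minima taken over $\Xi_0$, let*

$$A(t)=\min\{a_\xi:t_\xi\le t\},\qquad \tau=\min_\xi(b_\xi+t_\xi),\qquad \mathscr I=\int_0^\tau A(t)\,\mathrm dt.$$

*Remark 6.1.* Splitting the integral at $t_\xi$ gives, for all $\xi,\xi'$,

$$\mathscr I\le t_\xi+a_\xi b_\xi,\qquad \mathscr I\le t_\xi+a_\xi(b_{\xi'}+t_{\xi'}).\tag{7}$$

Thus the two errors multiply even when different models attain them.

**Theorem 6.1.** *On every conforming problem, PRE is $(1,\epsilon,\delta)$-PAC with*

$$\epsilon=L(28\mathscr I+21\eta).$$

Section A shows that this implies the DRE guarantee for every setting of its parameters, up to a universal factor in $\epsilon$.

**Theorem 6.2.** *Fix $\gamma\in[1/2,1)$, $C_Q=1/(1-\gamma)$, $m\ge2$, $\delta\in(0,1/8]$ and any profile with all $N_\xi\ge4$. There is a finite family of conforming problems that share $p_1$, $\mu_{\mathrm b}$, the models and two candidates, and that all satisfy $q^\pi\in\widehat{\mathcal Q}$. For every estimator $\widehat J$, some member of the family satisfies*

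$$\mathbb P\left\{|\widehat J-J^\pi|>c\|w^\pi\|_2\min\Big\{1,\ C_Q\Big(\mathscr I+\sqrt{\tfrac{\ln(1/\delta)}m}\Big)\Big\}\right\}>\delta.$$

### 6.1 Answers to Research Questions

**Question 4.1.** The two theorems determine the minimax error.

**Corollary 6.1.** *Take the parameters of Theorem 6.2, $|\Lambda|\ge2$, $\delta\le1/(8|\Lambda|W)$ and any $\kappa\ge1$. Up to universal constants, the smallest $\epsilon$ achievable uniformly over conforming problems is*

$$\min\Big\{1,\ C_Q\Big(\mathscr I+\sqrt{\ln(1/\delta)/m}\Big)\Big\}.$$

*Proof.* Theorem 6.2 has $R_*=0$, so it applies to every $\kappa$, and its candidates may be repeated. In Theorem 6.1, we have $\ell\le3\ln(1/\delta)$. Finally, every candidate has error at most $2/(1-\gamma)\le2\|w^\pi\|_2$. □

For example, let $\ln N_j=2^j$, $a_j=2^{-\beta_1j}$ and $b_j=2^{-\beta_2j}$ for $1\le j\le\lceil\log_2m\rceil$. Then $A(t)\asymp\min\{1,(mt^2)^{-\beta_1}\}$ on $(0,1]$ and $\tau\asymp m^{-\beta_2/(1+2\beta_2)}$. Hence

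$$\mathscr I\asymp\begin{cases}m^{-(\beta_1+\beta_2)/(1+2\beta_2)}&(\beta_1<1/2),\\ m^{-1/2}\ln m&(\beta_1=1/2),\\ m^{-1/2}&(\beta_1>1/2).\end{cases}$$

For bounded models, Eq. (1) gives $m^{-\beta/(1+2\beta)}$ with $\beta=\max\{\beta_1,\beta_2\}$. This is polynomially slower whenever $\beta_1>0$.

**Question 4.2.** DRE attains $\kappa=1$ with hard clipping, but its closed form for linear models has $\kappa>1$. Eq. (6) gives both a closed form and $\kappa=1$.

**Proposition 6.1.** *Let $B\ge1$. Suppose that each $V_\xi$ approximates $\bar w^\pi$ within $a_\xi$, and each $\Delta_q$ within $b_\xi$, in $L^2$ by functions bounded by $B$. Define $\mathscr I$ and $\eta$ with $t_\xi=\sqrt{d_\xi/m}$ and $W=1+|\Xi|$. Then linear PRE is $(1,\,CL(\mathscr I+B\eta),\,\delta)$-PAC.*

Statistically, $\kappa=1$ has a cost for very large classes.

**Corollary 6.2.** *Suppose the uniform-norm covering numbers of $\mathcal G$ satisfy $\ln\mathcal N(\varepsilon)\le K\varepsilon^{-p}$ on $(0,1]$, where $K\ge1$, $p>0$ and $p\ne2$. Run PRE with $2^{-j}$-covers and $N_j=\exp(K2^{jp})$ for $1\le j\le\lceil p^{-1}\log_2m\rceil$. It is $(\kappa,\,C'L(m^{-\beta}+\eta),\,\delta)$-PAC in each of the following cases, with $C'$ depending only on $K,p,\kappa$.*

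1. *Realizability, $\bar w^\pi\in\operatorname{star}(\mathcal G)$: $\kappa=1$ and $\beta=\min\{1/2,1/p\}$.*
2. *Completeness, $\bar\Delta_q\in\operatorname{star}(\mathcal G)$ for all nonzero $\Delta_q$: $\kappa=1$ and $\beta=\min\{1/2,2/(2+p)\}$.*
3. *Completeness: any fixed $\kappa>1$ and $\beta=1/2$.*

Here $W$ is bounded independently of $m$. Case 1 carries the rate of Uehara et al. (2021) over to misspecified candidates with $\kappa=1$. The gap between cases 2 and 3 is unavoidable, even in bounded problems.

**Proposition 6.2.** *For each $p>2$ and $m\ge2$, there is a family of problems satisfying case 2 with $K=7$, $\gamma=1/2$, $C_Q=2$, $\|\mathcal G\|_\infty\le2$ and $\|w^\pi\|_\infty\le4$, on which no selector is uniformly $(1,\,m^{-2/(2+p)}/108,\,1/3)$-PAC.*

**Question 4.3.** PRE needs no modification under weaker coverage. For $u\in L^2(\mu_{\mathrm b})$, let

$$A_u(t)=\min\{d(u,\mathcal F_\xi):\xi\in\Xi_0,\ t_\xi\le t\}.$$

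**Corollary 6.3.** *Drop Assumption 3.1. With probability at least $1-\delta$, every $u\in L^2(\mu_{\mathrm b})$ satisfies*

$$|\widehat J-J^\pi|\le\|u\|_2(R_*+21L\eta)+28L\int_0^\tau A_u(t)\,\mathrm dt+L\|\mu^\pi-u\mu_{\mathrm b}\|,$$

*where the last norm is the total variation norm. In particular, if $w^\pi\in L^\beta(\mu_{\mathrm b})$ with $1<\beta<2$, then*

$$|\widehat J-J^\pi|\le2L\|w^\pi\|_\beta\,(R_*/L+28\tau+21\eta)^{2-2/\beta}.$$

### 6.2 Proof Sketch of Theorem 6.1

Let $\Pi_{f,f'}$ be the orthogonal projection onto the span of $f$ and $f'$. The population counterpart of PRE is $\Gamma_q\ge0$, where

$$\Gamma_q^2=\max_{\xi,\xi'\in\Xi_0}\ \max_{f\in\mathcal F_\xi,\,f'\in\mathcal F_{\xi'}}\big\{\|\Pi_{f,f'}\Delta_q\|_2^2-9(t_\xi^2+t_{\xi'}^2)\big\}.\tag{8}$$

**Statistical step.** We show that $\Gamma_q-18\eta\le\widehat R(q)\le\|\Delta_q\|_2+3\eta$. Clipping the predictions removes all dependence on uniform norms.

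**Geometric step.** We approximate $\bar w^\pi$ by elements of increasingly large models and apply Eq. (3) in the plane of each consecutive pair. A step costs the stochastic error of the larger model times the realizability error of the smaller one. At scale $\tau$, completeness controls the entire residual and the chain stops. The costs sum to at most $28\mathscr I$.

## 7 CONCLUSION

The integrated error $\mathscr I$ determines the worst-case accuracy of PAC Q-selection for a given profile, and PRE attains it adaptively. Some limits remain. The lower bound does not contain the term $\sqrt{\ln(|\Lambda|W)/m}$. Theorem 6.2 allows large weights and unstructured models, so additional structure, such as linearity, may permit better rates. We prove no lower bound for Corollary 6.3.

## A ADDITIONAL COMPARISON WITH DRE

Theorem 6.1 of Miyaguchi (2026) takes classes $\mathcal G_\xi$ with uniform bounds $B_\xi$, and a parameter $\alpha>0$. Let $\mathcal F_\xi$ be a minimal uniform-norm cover of $\mathcal G_\xi$ at radius $B_\xi/\sqrt m$. That theorem has $\kappa\ge\max\{1,1/\alpha\}$ and

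$$\epsilon=CC_Q\kappa\min_\xi\left\{\min(E^{\mathrm R}_\xi,E^{\mathrm C}_\xi)+B_\xi\sqrt{\frac{\ln|\mathcal F_\xi|+\ln(8|\Lambda|(1+|\Xi|)/\delta)}m}\right\},\tag{9}$$

where, with infima over $f\in\operatorname{star}(\mathcal G_\xi)$,

$$E^{\mathrm R}_\xi=\inf_f\|f-\alpha\bar w^\pi\|_2,\qquad E^{\mathrm C}_\xi=\max_q\|\Delta_q\|_2\inf_f\|f-\alpha\bar\Delta_q\|_2.$$

Run PRE on these covers and fix the minimizing $\xi$. We may take

$$a_\xi\le\frac{E^{\mathrm R}_\xi+B_\xi/\sqrt m}{\alpha},\qquad b_\xi\le\frac{E^{\mathrm C}_\xi+B_\xi/\sqrt m}{\alpha}.$$

If $B_\xi\ge\alpha/2$, then $1\le2\kappa B_\xi$. Eq. (7) and $a_\xi b_\xi\le\min(a_\xi,b_\xi)$ then bound our $\epsilon$ by a constant multiple of Eq. (9).

If $B_\xi<\alpha/2$, then both $E^{\mathrm R}_\xi$ and $E^{\mathrm C}_\xi$ are at least $\frac\alpha2\max_q\|\Delta_q\|_2$. A constant multiple of Eq. (9) then exceeds $\max_qR^\pi(q)$, and every selector meets it with $\kappa=1$.

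## B PROOFS FOR Section 6

### B.1 Proof of Theorem 6.1

Inside $G$ and Euclidean expressions, we identify a function with its vector of sample values.

**Lemma B.1.** *For each $q$, with probability at least $1-4\delta'$,*

$$\Gamma_q-18\eta\le\widehat R(q)\le\|\Delta_q\|_2+3\eta.$$

*Proof.* Omit $q$ from the notation and let $\zeta=y-\Delta$. Hoeffding's lemma gives

$$\mathbb E[e^{\zeta^\top v}\mid x_1,\dots,x_m]\le e^{|v|^2/2}\qquad(v\in\mathbb R^m).\tag{10}$$

For a fixed function $\phi$ with values in $[-1,1]$, the summands $\phi(x_i)(2y_i-\phi(x_i))$ of $G(\phi)$ lie in $[-3,1]$. They have mean $\|\Delta\|_2^2-\|\Delta-\phi\|_2^2$ and variance at most $9\|\phi\|_2^2$. By Bernstein's inequality, for either choice of sign, with probability at least $1-\delta'$,

$$\pm\big\{G(\phi)/m-\|\Delta\|_2^2+\|\Delta-\phi\|_2^2\big\}\le5\|\phi\|_2\eta+3\eta^2.\tag{11}$$

*Right inequality.* We have $G(g)-G(\Delta)=2\zeta^\top(g-\Delta)-|g-\Delta|^2$. Each vector $g$ in Eq. (5) depends only on $x_1,\dots,x_m$. Hence Eq. (10) gives $\mathbb E\,e^{(G(g)-G(\Delta))/2}\le1$.

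Assign weight $(N_\xi N_{\xi'}(1+|z|^2))^{-2}$ to each term of Eq. (5). The total weight is at most

$$W^2\Big(\sum_{n\in\mathbb Z}\frac1{1+n^2}\Big)^2\le10W^2.$$

Markov's inequality for the weighted sum gives $m\widehat R^2\le G(\Delta)+2\ell$ with probability at least $1-\delta'$. Applying Eq. (11) with $\phi=\Delta$,

$$\widehat R^2\le\|\Delta\|_2^2+5\|\Delta\|_2\eta+5\eta^2\le(\|\Delta\|_2+3\eta)^2.$$

*Left inequality.* Fix a maximizer in Eq. (8); it is deterministic. Put $v=\Pi_{f,f'}\Delta$, $S=\|v\|_2\le1$, $t^2=t_\xi^2+t_{\xi'}^2$ and $\phi=\operatorname{clip}(v)$. Since $|\Delta|\le1$ pointwise, we have $\|\Delta-\phi\|_2\le\|\Delta-v\|_2$. Also $\|\phi\|_2\le S$. By Eq. (11) and Markov's inequality, with probability at least $1-2\delta'$,

$$G(\phi)/m\ge S^2-5S\eta-3\eta^2,\qquad |v|^2\le mS^2/\delta'.$$

Next we round $v$ to the lattice. The map $g\mapsto G(\operatorname{clip}(g))+|g|^2$ is convex. Indeed, its $i$-th summand is continuous, with derivative $2y_i\in[-2,2]$ on $(-1,1)$ and $2g_i$ outside $[-1,1]$.

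Write $U=U_{f,f'}$. Round each coordinate of $U^\top v$ randomly and without bias to an adjacent integer, obtaining $z$. Then $\mathbb E[Uz]=v$ and $\mathbb E|Uz|^2\le|v|^2+1/2$. By Jensen's inequality, some outcome satisfies

$$G(\operatorname{clip}(Uz))\ge G(\phi)-\tfrac12,\qquad |z|\le|v|+\sqrt2.$$

This $z$ is allowed in Eq. (5). Moreover, $1+|z|^2\le(5/\delta')(1+\sqrt mS)^2$, so $\ln(1+|z|^2)\le\ell+2\sqrt mS$. Using $m^{-1/2}\le\eta$, we obtain

$$\widehat R^2\ge S^2-4t^2-13S\eta-8\eta^2.\tag{12}$$

Now $S^2=\Gamma^2+9t^2$, $S\le\Gamma+3t$ and $5t^2-39t\eta\ge-77\eta^2$. Therefore

$$\widehat R^2\ge\Gamma^2-13\Gamma\eta-85\eta^2\ge(\Gamma-6.5\eta)^2-(11.5\eta)^2,$$

which implies $\Gamma\le\widehat R+18\eta$. □

The next two lemmas hold in any real Hilbert space.

**Lemma B.2.** *Let $V$ be a closed subspace and $c,s\ge0$. If $\|\Pi_V\Delta\|\le c$ and $\|\Delta\|^2\le c^2+s^2$, then Eq. (3) holds for every unit vector $u$.*

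*Proof.* Put $h=\Delta-\Pi_V\Delta$ and $\beta=(c^2-\|\Pi_V\Delta\|^2)^{1/2}$. Then $\|h\|\le\beta+s$. Choose $\lambda\in[0,1]$ with $(1-\lambda)\|h\|\le\beta$ and $\lambda\|h\|\le s$. Pythagoras' theorem gives $\|\Delta-\lambda h\|\le c$. Since $h\perp V$, we also have $|\langle\lambda h,u\rangle|\le s\operatorname{dist}(u,V)$. Adding the two contributions proves the claim. □

**Lemma B.3.** *Let each $\mathcal F_\xi$ be a nonempty finite set or a finite-dimensional subspace, with $\mathcal F_0=\{0\}$ and $t_0=0$. Suppose that $\Gamma\ge0$ and*

$$\|\Pi_{f,f'}\Delta\|^2\le\Gamma^2+9(t_\xi^2+t_{\xi'}^2)\qquad(f\in\mathcal F_\xi,\ f'\in\mathcal F_{\xi'},\ \xi,\xi'\in\Xi_0).$$

*If $T\ge\min_\xi\{d(\Delta,\mathcal F_\xi)+t_\xi\}$, then $\|\Delta\|^2\le\Gamma^2+9T^2$, and every $u$ satisfies*

$$|\langle\Delta,u\rangle|\le\Gamma\|u\|+28\int_0^TA_u(t)\,\mathrm dt.$$

*Proof.* Pairing a best approximant of $\Delta$ with $0$ gives $\|\Delta\|^2\le\Gamma^2+9t_\xi^2+d(\Delta,\mathcal F_\xi)^2$. This proves the first claim, and also the second when $T=0$.

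Assume $T>0$ and, by homogeneity, $\|u\|=1$. For $j\ge0$, let $T_j=2^{-j}T$ and let $f_j$ attain $A_u(T_j)$. Put

$$c_j=\max\{\Gamma,\|\Pi_{\mathbb Rf_j}\Delta\|\}.$$

For large $j$, the element $f_j$ comes from a model with $t_\xi=0$, so $c_j=\Gamma$. We claim that

$$c_j\le c_{j+1}+14T_{j+1}A_u(T_{j+1}).\tag{13}$$

This is immediate if $f_j=0$. Otherwise $\bar f_j$ and $u$ are unit vectors, so $\operatorname{dist}(\bar f_j,\mathbb Ru)=\operatorname{dist}(u,\mathbb Rf_j)$. Decomposing $\bar f_j$ along $u$ gives

$$\operatorname{dist}(\bar f_j,\mathbb Rf_{j+1})\le A_u(T_j)+A_u(T_{j+1})\le2A_u(T_{j+1}).$$

The vector $\Delta'=\Pi_{f_j,f_{j+1}}\Delta$ has the same projections as $\Delta$ onto both lines. It also satisfies $\|\Delta'\|^2\le c_{j+1}^2+45T_{j+1}^2$. Apply Lemma B.2 to $\Delta'$ with $V=\mathbb Rf_{j+1}$, $s=7T_{j+1}$ and the unit vector $\bar f_j$. This proves Eq. (13).

Finally, Lemma B.2 with $V=\mathbb Rf_0$ and $s=3T$ gives $|\langle\Delta,u\rangle|\le c_0+3TA_u(T)$. Summing Eq. (13),

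$$|\langle\Delta,u\rangle|\le\Gamma+14\sum_{j\ge0}T_jA_u(T_j).$$

Since $A_u$ is nonincreasing, $T_jA_u(T_j)\le2\int_{T_{j+1}}^{T_j}A_u(t)\,\mathrm dt$, and the result follows. □

*Proof of Theorem 6.1.* With probability at least $1-\delta$, Lemma B.1 holds for all candidates. Since $\widehat q$ minimizes $\widehat R$, we then have $\Gamma_{\widehat q}\le R_*/L+21\eta$. Put $\widehat\tau=\min_\xi\{d(\Delta_{\widehat q},\mathcal F_\xi)+t_\xi\}\le\tau$. Lemma B.3 gives, simultaneously for all $u\in L^2(\mu_{\mathrm b})$,

$$L|\langle\Delta_{\widehat q},u\rangle|\le\|u\|_2(R_*+21L\eta)+28L\int_0^{\widehat\tau}A_u(t)\,\mathrm dt.\tag{14}$$

Take $u=\bar w^\pi$, so that $A_u\le A$, and apply Eq. (4). □

### B.2 Proof of Theorem 6.2

We use the device of Foster et al. (2022), in which logged but unreachable states mask the reachable ones. We place one such block at each scale and weight the blocks by the increments of $A$. Indistinguishability follows from the second-moment method (Ingster and Suslina, 2003).

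**Scales.** Put $H=1/(1-\gamma)$ and $\tau_j=2^{-j}\tau$. Let $k\ge0$ be the number of indices $j\ge1$ with $m\tau_j^2\ge25$. Then $\tau_k<10/\sqrt m$. For $1\le j\le k$, define

$$\rho_j=\tau_j^2/9,\qquad n_j=\lfloor e^{m\tau_j^2/2}\rfloor,$$

and define $\theta_j\ge0$ by $\theta_1+\dots+\theta_j=A(\tau_j)$. Also let

$$\theta_0=1,\qquad \rho_0=\min\Big\{\frac14,\frac{\ln(1/(4\delta))}{2m}\Big\},\qquad Z=\sum_{j=0}^k\theta_j\sqrt{\rho_j},\qquad \nu_j=\frac{\theta_j\sqrt{\rho_j}}Z.$$

By monotonicity of $A$ and an exchange of sums,

$$\mathscr I\le\tau_k+\sum_{j=1}^k\tau_jA(\tau_j)\le\frac{10}{\sqrt m}+2\sum_{j=1}^k\theta_j\tau_j.$$

Together with the term $j=0$ of $Z$, this yields

$$Z\ge c\min\big\{1,\ \mathscr I+\sqrt{\ln(1/\delta)/m}\big\}.\tag{15}$$

**MDPs.** There is one action. The states are entry states $e_0,\dots,e_k$, disjoint cubes $X_j=\{\pm1\}^{n_j}$ for $1\le j\le k$, and absorbing states $T_+,T_-,T_\circ$. The process starts at $e_j$ with probability $\nu_j$.

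The unknown parameters are a sign $\sigma$ and indices $\iota_j\in\{1,\dots,n_j\}$. Write $g(x)=x_{\iota_j}$ for $x\in X_j$. The reward is $\pm1$ at $T_\pm$, $\sigma$ at $T_\circ$ and zero elsewhere. The transitions are as follows.

- From $e_0$, move to $T_\sigma$.
- From $e_j$ with $j\ge1$, move to $x\in X_j$ with probability $(1+g(x))/|X_j|$.
- From $x\in X_j$, move to $T_\sigma,T_{-\sigma},T_\circ$ with probabilities $\frac{1+g(x)}3,\frac13,\frac{1-g(x)}3$.

The Q-function depends only on $\sigma$. Call it $q_\sigma$; its values are:

| $T_\pm$ | $T_\circ$ | $X_j$ | $e_0$ | $e_j$, $j\ge1$ |
|---|---|---|---|---|
| $\pm H$ | $\sigma H$ | $\sigma\gamma H/3$ | $\sigma\gamma H$ | $\sigma\gamma^2H/3$ |

Take $\widehat{\mathcal Q}=\{q_+,q_-\}$. Note that $\sigma J^\pi\ge H/12$.

Let $\mu_{\mathrm b}$ put mass $\rho_j$ on $e_j$, mass $\rho_j$ uniformly on $X_j$, and no mass on $T_\circ$. The remaining mass is at least $3/4-2/27>1/2$ and is split equally between $T_\pm$.

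Only cube states with $g=1$ are reachable. Thus $T_\circ$ is unreachable and Assumption 3.1 holds. The weight is $\nu_j/\rho_j$ at $e_j$ and $\gamma\nu_j(1+g)/\rho_j$ on $X_j$. Its values at $T_\pm$ depend only on $\sigma$ and contribute at most $4H^2$ to $\|w^\pi\|_2^2$. Since $\sum_{j\ge1}\theta_j\le1$,

$$Z^{-2}\le\|w^\pi\|_2^2\le4Z^{-2}+4H^2.\tag{16}$$

On the support of $\mu_{\mathrm b}$, the residual $L\Delta_{q_{-\sigma}}$ equals $-2\sigma\gamma H$ at $e_0$, equals $-\frac23\sigma\gamma Hg$ on the cubes, and vanishes elsewhere.

**Models.** Fix $\xi\in\Xi$, and let $i$ count the indices $1\le j\le k$ with $\tau_j>t_\xi$. In the formulas for $w^\pi$ and $\Delta_{q_{-\sigma}}$, replace $g$ by zero on $X_1,\dots,X_i$. Let $\mathcal F_\xi$ collect the resulting functions over all $(\sigma,\iota)$.

Then $|\mathcal F_\xi|\le4\prod_{j>i}n_j$. This is at most $N_\xi$ if $i=k$. If $i<k$, its logarithm is at most

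$$\ln4+\tfrac23m\tau_{i+1}^2\le m\tau_{i+1}^2\le\ln N_\xi.$$

If $i=0$, both approximation errors vanish. Otherwise $t_\xi<\tau_i\le\tau/2$. Using Eq. (16) and the definition of $\tau$,

$$d(\bar w^\pi,\mathcal F_\xi)\le\Big(\sum_{j=1}^i\theta_j^2\Big)^{1/2}\le A(\tau_i)\le a_\xi,$$

$$d(\Delta_{q_{-\sigma}},\mathcal F_\xi)\le\Big(\sum_{j=1}^i\rho_j\Big)^{1/2}\le\frac\tau2\le\tau-t_\xi\le b_\xi.$$

Since $\Delta_{q_\sigma}=0$, every problem conforms.

**Indistinguishability.** Let $E$ be the event that no sampled transition starts at $e_0$. In every problem, its probability is $(1-\rho_0)^m\ge e^{-2m\rho_0}\ge4\delta$.

Given $E$, the transitions are independent with a common law $Q_{\sigma,\iota}$. Setting $g=0$ gives a law $Q_0$ that does not depend on $\sigma$. The likelihood ratio $\mathcal L_\iota=\mathrm dQ_{\sigma,\iota}/\mathrm dQ_0$ at a transition $s\to s'$ equals

- $1+g(s')$ if $s$ is an entry state,
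- $1+g(s)(\mathbf 1\{s'=T_\sigma\}-\mathbf 1\{s'=T_\circ\})$ if $s$ is a cube state, and
- $1$ otherwise.

Distinct cube coordinates are orthogonal, so

$$\mathbb E_{Q_0}[\mathcal L_\iota\mathcal L_{\iota'}]=1+\sum_{j:\iota_j=\iota_j'}\frac{5\rho_j}{3(1-\rho_0)}\le\exp\Big(\sum_{j:\iota_j=\iota_j'}\frac{\tau_j^2}4\Big).$$

Let $M_\sigma$ be the uniform mixture of $Q_{\sigma,\iota}^m$ over $\iota$. Averaging the $m$-th power over independent $\iota,\iota'$ gives

$$1+\chi^2(M_\sigma\,\|\,Q_0^m)\le\prod_{j=1}^k\Big(1+\frac{e^{m\tau_j^2/4}}{n_j}\Big)\le\exp\Big(2\sum_{i\ge0}e^{-25\cdot4^{i}/4}\Big)\le1.01.$$

Total variation distance is at most $\frac12\sqrt{\chi^2}$. Hence $M_+$ and $M_-$ are within distance $0.1$. Under the uniform prior, any guess of $\sigma$ is therefore wrong with probability at least $0.45\cdot4\delta>\delta$.

Apply this to the sign of $\widehat J$. In some problem, with probability exceeding $\delta$,

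$$|\widehat J-J^\pi|\ge\frac H{12}\ge\frac{\|w^\pi\|_2}{48}\min\{1,HZ\},$$

where we used Eq. (16). Eq. (15) completes the proof. □

### B.3 Proof of Proposition 6.1

Put $\omega=B\eta$. We may assume $\omega\le1$, since $R^\pi(q)\le L$. Fix $q$ and write $\Delta=\Delta_q$. Let $\|\cdot\|_m$ and $\langle\cdot,\cdot\rangle_m$ denote the empirical $L^2$ norm and inner product. We use at most $13W^2$ one-sided bounds per candidate, each failing with probability at most $e^{-\ell}$. All of them therefore hold with probability at least $1-\delta$.

**Score.** Let $P=P_{\xi\xi'}$, $t^2=t_\xi^2+t_{\xi'}^2$ and $S=\|P\Delta\|_m$. For an independent standard Gaussian vector $Y$, Eq. (10) gives, conditionally on the $x_i$,

$$\mathbb E\,e^{|P\zeta|^2/4}=\mathbb E\,e^{\zeta^\top PY/\sqrt2}\le\mathbb E\,e^{|PY|^2/4}\le2^{mt^2/2}.$$

Markov's inequality and Eq. (10) now give $\|P\zeta\|_m^2\le2t^2+4\eta^2$ and $|\langle\zeta,P\Delta\rangle_m|\le\sqrt2S\eta$. Thus

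$$S^2-3S\eta-2t^2\le\|Py\|_m^2-2t^2\le(S+2\eta)^2.$$

In particular, $\widehat R(q)\le\|\Delta\|_m+2\eta$, and Eq. (12) holds for every pair. Put $\Gamma^2=\max_{\xi,\xi'}(S^2-9t^2)\in[0,1]$. The calculation after Eq. (12) gives $\Gamma\le\widehat R(q)+18\eta$.

**Passage to the population.** Let $f_\xi$ and $g_\xi$ be the assumed approximants of $\bar w^\pi$ and $\Delta$, with $f_0=g_0=0$. Let $f$ be the $f_\xi$ whose index attains $A(\tau)$.

Each function $\phi$ among $\Delta$, $f$, $f-f_\xi$ and $\Delta-g_\xi$ is bounded by $2B$. Bernstein's inequality gives $|\|\phi\|_m^2-\|\phi\|_2^2|\le3\omega\|\phi\|_2+3\omega^2$, and hence $|\|\phi\|_m-\|\phi\|_2|\le6\omega$. Hoeffding's inequality gives $|\langle\Delta,f\rangle_m-\langle\Delta,f\rangle|\le2\omega$.

Apply Lemma B.3 in the empirical inner product with $T=\tau+6\omega$ and $u=f$. The integrand is at most $2A(t)+6\omega$ for $t\le\tau$, and at most $\|f\|_m\le8$ everywhere. Returning to population norms,

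$$|\langle\Delta,f\rangle|\le\Gamma\|f\|_2+C(\mathscr I+\omega),\qquad \|\Delta\|_2\le\sqrt{\Gamma^2+9\tau^2}+C\omega.$$

After enlarging $C$, the second bound implies $\|\Delta\|_2^2\le(\Gamma+C\omega)^2+18\tau^2$.

Take $V=\mathbb Rf$ if $\|f\|_2\ge1/2$, and $V=\{0\}$ otherwise. In the latter case $A(\tau)>1/2$, so $\operatorname{dist}(\bar w^\pi,V)\le2A(\tau)$ in both cases. Lemma B.2 with $s=5\tau$, together with $\tau A(\tau)\le\mathscr I$, gives

$$|\langle\Delta_q,\bar w^\pi\rangle|\le\widehat R(q)+C(\mathscr I+\omega).$$

Finally, $\widehat R(\widehat q)\le R_*/L+8\omega$, and Eq. (4) applies. □

### B.4 Proof of Corollary 6.2

In this proof, constants may depend on $K,p,\kappa$. A unit vector $u\in\operatorname{star}(\mathcal G)$ satisfies $d(u,\mathcal F_j)\le2^{-j}$. Hence $A_u(t)\le\min\{1,C(mt^2)^{-1/p}\}$ on $(0,1]$, and

$$\int_0^{\widehat\tau}A_u(t)\,\mathrm dt\le\begin{cases}Cm^{-1/2}&(p<2),\\ Cm^{-1/p}\,\widehat\tau^{\,1-2/p}&(p>2).\end{cases}$$

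Case 1 follows from Eq. (14) with $u=\bar w^\pi$ and $\widehat\tau\le1$.

Under completeness, it suffices to bound $R^\pi(\widehat q)$, which we may assume is nonzero. Take $u=\bar\Delta_{\widehat q}$, so that the left side of Eq. (14) is $R^\pi(\widehat q)$. Case 2 follows from

$$\widehat\tau\le\min_j(2^{-j}+t_j)\le Cm^{-1/(2+p)}.$$

For case 3, use $\widehat\tau\le t_j+2^{-j}\|\Delta_{\widehat q}\|_2$. The integral is then at most $t_j+4^{-j}\|\Delta_{\widehat q}\|_2$, so

$$(1-28\cdot4^{-j})R^\pi(\widehat q)\le R_*+L(28t_j+21\eta).$$

Fix $j$ with $1-28\cdot4^{-j}\ge1/\kappa$. This model is present for all but finitely many $m$. The remaining values of $m$ are absorbed into $C'$. □

### B.5 Proof of Proposition 6.2

Put $\theta=m^{-1/(2+p)}$ and $n=\lceil100e^{m\theta^2}\rceil$. There is one action. The states are the initial state $e$, a cube $X=\{\pm1\}^n$, and absorbing states $T_+,T_-,T_\circ$. The reward is $\pm1/2$ at $T_\pm$ and zero elsewhere.

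For parameters $(\sigma,\iota)$, let $g(x)=x_\iota$. From $e$, move to $x$ with probability $(1+\theta g(x)/3)/|X|$. From $x$, move to $T_\sigma,T_{-\sigma},T_\circ$ with probabilities $\frac{1+\theta g(x)}3,\frac13,\frac{1-\theta g(x)}3$.

The first three rows below define $\mu_{\mathrm b}$ (uniform on $X$), the two candidates $q_\pm$ and a function $D$. The last row follows by computing the occupancy measure.

| | $e$ | $X$ | $T_\sigma$ | $T_{-\sigma}$ | $T_\circ$ |
|---|---|---|---|---|---|
| $23\mu_{\mathrm b}$ | $12$ | $6$ | $2$ | $2$ | $1$ |
| $\sigma q_\sigma$ | $13/12$ | $7/6$ | $2$ | $0$ | $2$ |
| $D$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ | $1$ |
| $6w^\pi/(23D)$ | $1$ | $1+\theta g/3$ | $1+\theta^2/3$ | $1$ | $1-\theta^2/3$ |

Direct calculation gives

$$q_\sigma-\mathcal B^\pi q_\sigma=\sigma D,\qquad q_{-\sigma}-\mathcal B^\pi q_{-\sigma}=-\sigma\big(D+\tfrac\theta3g\mathbf 1_X\big),\qquad J^\pi=\frac{\sigma\theta^2}{36},$$

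$$\|D\|_2^2=\frac{13}{46},\qquad \|w^\pi\|_2^2=\frac{23}6\Big(\frac{13}{12}-\frac{\theta^2-\theta^4}{36}\Big).$$

Thus $\|w^\pi\|_2R_*\le13/12$ and $\|w^\pi\|_2<3$. Selecting $q_{-\sigma}$ incurs the error

$$\frac{13}{12}+\frac{\theta^2}{36}>\|w^\pi\|_2\Big(R_*+\frac{\theta^2}{108}\Big).$$

Let $\mathcal G$ consist of all $2n+2$ normalized residuals. Each is bounded by $2$ and lies within uniform distance $\theta$ of $\bar D$ or $-\bar D$. Hence $\mathcal N(\varepsilon)\le2$ for $\varepsilon\ge\theta$. For $\varepsilon<\theta$, we have $\ln\mathcal N(\varepsilon)\le\ln204+\theta^{-p}\le7\varepsilon^{-p}$.

Relative to the law with $g=0$, the likelihood ratios satisfy

$$\mathbb E[\mathcal L_\iota\mathcal L_{\iota'}]=1+\Big(\frac{12}{23}\cdot\frac19+\frac6{23}\cdot\frac23\Big)\theta^2\,\mathbf 1\{\iota=\iota'\}.$$

Each mixture therefore has $\chi^2$-divergence at most $e^{m\theta^2}/n\le0.01$. As in Section B.2, every selector chooses $q_{-\sigma}$ with probability at least $0.45$ in some problem. □

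### B.6 Proof of Corollary 6.3

Eq. (14) was proved without Assumption 3.1. In Eq. (4), split $\mu^\pi$ into $u\mu_{\mathrm b}$ and the remainder. Bound the first part by Eq. (14) and the second by $|\widehat q-\mathcal B^\pi\widehat q|\le L$. This proves the first claim.

For the second, put $\varepsilon=R_*/L+28\tau+21\eta$ and $u=w^\pi\mathbf 1\{w^\pi\le M\}$. Since $A_u\le\|u\|_2$,

$$\frac{|\widehat J-J^\pi|}{L}\le\varepsilon\|w^\pi\|_\beta^{\beta/2}M^{1-\beta/2}+\|w^\pi\|_\beta^\beta M^{1-\beta}.$$

With $M=\|w^\pi\|_\beta\,\varepsilon^{-2/\beta}$, both terms equal $\|w^\pi\|_\beta\,\varepsilon^{2-2/\beta}$. □
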